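\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\dd{{\rm d}}
\def\II{{\rm I}}
\def\Id{{\rm Id}}
\def\Cov{\mathop{\rm Cov}\nolimits}
\def\Var{\mathop{\rm Var}\nolimits}
\def\LL{\mathcal{L}}
\def\GG{\mathcal{G}}
\def\PP{\mathcal{P}}
\def\XX{\mathcal{X}}
\def\UU{\mathcal{U}}
\def\NN{\mathcal{N}}
\def\qed{\hfill$\square$}

\begin{document}
\title{On Efficient Parameter Estimation of a Hidden Ornstein-Uhlenbeck
Process with Unknown L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Ornstein-Uhlenbeck process of arbitrary dimension is partially
observed in Gaussian white noise. The matrices of the system depend on an
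unknown parameter, and the law of the L\'evy process driving the hidden state
is unknown too. We find the exact local asymptotic minimax risk in this
semiparametric problem. We construct one recurrent estimator-process which
attains it for every noise law with finite moments and which uses no filtering
equations. In the scalar case we find sharp lower and upper bounds on the
information over all noises of a given variance. Gaussian noise is the only
least favourable one, and the ratio of the two bounds is never less than
$27/4$.
\end{abstract}

\section{Introduction}

Consider the partially observed linear system
\begin{align}
\label{1}
\dd X_t&=a(\vartheta)\,Y_t\,\dd t+\sigma\,\dd W_t,\qquad X_0=0,\\
\label{2}
\dd Y_t&=-f(\vartheta)\,Y_t\,\dd t+\dd L_t .
\end{align}
The process $X$ has values in $\RR^m$ and is observed on $[0,T]$. The process
$Y$ has values in $\RR^n$ and is hidden and stationary. The Wiener process $W$
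and the L\'evy process $L$ are independent and defined on the whole line. The
quadratic variation of $X$ gives $\sigma>0$, so we take it as known.

We suppose that $L_1$ has moments of all orders. Its exponent is
$\psi(\xi)=\ln\Ex e^{i\xi\cdot L_1}$, the covariance of its Gaussian part is
$B$, and its L\'evy measure is $\nu$. We have to estimate
$\vartheta\in\Theta\subset\RR^d$ as $T\to\infty$ when $\psi$ is {\it
completely unknown}. Write $p=(\vartheta,\psi)$. The convergence $p_T\to p$
means that $\vartheta_T\to\vartheta$ and that $L_1$ converges in law together
with all its moments. We fix a metric for this convergence.

We use two conditions.

{\bf A.} {\it The set $\Theta$ is open and the functions $a,f$ are smooth. The
eigenvalues of $f(\vartheta)$ have positive real parts, $a(\vartheta)$ has
rank $m$, and the pair $(f(\vartheta),a(\vartheta))$ is observable. The kernel
of $a(\vartheta)$, and the restriction of $f(\vartheta)$ to this kernel, do not
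depend on $\vartheta$.}

{\bf B.} {\it The point $p$ lies in an open set $\PP$ on which
$\vartheta=H(S(p))$. Here $S(p)$ is the covariance matrix of finitely many
integrals $\int\varphi_i\cdot\dd X$ with compactly supported
$\varphi_i\in L^2$, and $H$ is a known function, locally Lipschitz on an open
set containing $S(\PP)$.}

A change of basis in $\RR^n$ is absorbed by the unknown law of $L$, so the
coordinates have to be fixed. The last part of {\bf A} holds in the observer
canonical form, which represents all observable systems with given
observability indices \cite{Lu67}. Condition {\bf B} says that the method of
moments applies.

The main example has $n=qm$, $Y=(Y_{(1)},\dots,Y_{(q)})$, $aY=Y_{(1)}$ and
\begin{align}
\label{3}
\dd Y_{(j)}=\left(Y_{(j+1)}-\vartheta_jY_{(1)}\right)\dd t+\dd L_{(j)},
\qquad Y_{(q+1)}=0,
\end{align}
with unknown $m\times m$ matrices $\vartheta_1,\dots,\vartheta_q$. For $q=1$
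this is an Ornstein-Uhlenbeck process with an unknown drift matrix. For $m=1$
it is the general observable system with one output.

Kutoyants \cite{Kut19} studied the case $n=m=1$ where $L$ is a multiple of a
Wiener process. He computes a moment estimator on a short learning interval
and improves it by the One-step MLE-process of \cite{Kut17}, built from the
Kalman-Bucy filter. The corresponding adaptive filter is studied in
\cite{Kut23}. For non-Gaussian $L$ the Kalman-Bucy filter no longer gives the
likelihood, and for unknown $\psi$ the optimal filter is not available. Later
work on hidden processes in continuous time, such as \cite{EN24},
\cite{GG26} and \cite{Ch26}, also treats laws known up to a parameter of the
coefficients.

When $Y$ is observed without noise, efficient drift estimators for
L\'evy-driven equations are given in \cite{Mai14} and \cite{GLM18}, and
adaptive estimators for ARMA sequences in \cite{Kr87}. These methods recover
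the driving noise from the data, which is impossible in \eqref{1}-\eqref{2}.
For hidden linear models with unknown noise law, asymptotically normal
estimators follow from Gaussian quasi-likelihood \cite{SS12} or from
deconvolution \cite{DST14}. Semiparametric efficiency is known for
errors-in-variables regression with independent data \cite{BR87} and for
hidden chains with finitely many states \cite{MR24}. To our knowledge, neither
an attainable bound nor an efficient estimator was known for
\eqref{1}-\eqref{2}, even for $n=m=1$.

The goal of this work is to give both. We define a positive definite matrix
$\II(p)$ and prove the following.
\begin{itemize}
\item One recurrent estimator-process, which does not depend on $\psi$,
satisfies
$\sqrt T(\vartheta^\star_T-\vartheta)\Longrightarrow\NN(0,\II(p)^{-1})$ for
every $p\in\PP$ (Theorem \ref{T1}).
\item This limit gives the exact local asymptotic minimax risk at every
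$p\in\PP$ (Theorem \ref{T2}).
\item For $n=m=1$, $a=1$, $f=\vartheta$ and $\Var L_1=b^2$, we have the sharp
bounds
\[
\frac{(r-\vartheta)^2}{2\vartheta(r+\vartheta)^2}\le\II(p)\le
\frac{r^2-\vartheta^2}{8\vartheta^3},\qquad
r=\sqrt{\vartheta^2+b^2/\sigma^2},
\]
with equality on the left only for Gaussian $L$ (Theorem \ref{T3}).
\end{itemize}

We find all linear equations which the logarithm of the characteristic
functional of $X$ satisfies whatever $\psi$ is, and we combine a growing number
of them. Reaching efficiency through many moment equations is a classical idea
(\cite{FM81}, \cite{Ha82}, \cite{Cha87}, \cite{CF14}), and the two-step scheme
is that of \cite{Kut17}, \cite{Kut19}. The difficulty is to show that the
equations lose no information. Duality gives a least favourable perturbation
of $\psi$, but it may grow like the exponential of a quadratic form, which no
L\'evy exponent does. We show that its growth is at most what the Gaussian
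noise can absorb. After an arbitrarily small change of $\psi$, it can then be
approximated by true perturbations of the L\'evy measure.

Below, $c$ and $\gamma$ denote positive constants, and $\|\cdot\|$ applied to a
function is the $L^2$ norm. We write $u^t=u(\cdot-t)$, and $F^t$ for the
corresponding shift of a random variable.

\section{Preliminary estimator}

Given the past up to time $0$, the increments of $X$ after time $s>0$ have a
fixed law shifted by the drift $ae^{-ft}Y_0$. By the Cameron-Martin formula,
this shift moves the law by at most
$(2\sigma)^{-1}\|ae^{-f\cdot}Y_0\|_{L^2(s,\infty)}$ in total variation. So the
increments of $X$ are strongly mixing at an exponential rate. By Davydov's
inequality,
\begin{align}
\label{4}
|\Cov(F,F')|\le ce^{-\gamma s}\|F\|_{L^4}\|F'\|_{L^4}
\end{align}
if $F,F'$ depend on the increments in two intervals at distance $s$. The
constants are locally uniform in $p$.

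Let $K=T^\delta$ with $\delta\in(1/2,1)$. Let $\mathbb S_K$ be the empirical
covariance matrix of the integer shifts, lying in $[0,K]$, of the integrals in
{\bf B}. Put $\bar\vartheta=H(\mathbb S_K)$. Here and below, an estimator takes
a fixed value on the event where its formula is undefined.

\begin{proposition}
\label{P1}
If $p_T\to p\in\PP$, then $\sqrt K(\bar\vartheta-\vartheta_T)$ is bounded in
probability under $p_T$. In the model \eqref{3}, condition {\bf B} holds on the
set where the pair $(f,\Gamma a^\top)$ is controllable, $\Gamma=\Cov Y_0$.
\end{proposition}

This controllability means that the covariance function of $aY$ has no
realization of lower dimension. For $q=1$ it holds if $\Gamma$ is nonsingular.

{\bf Proof.} By \eqref{4}, $\Ex|\mathbb S_K-S(p_T)|^2\le c/K$, which gives the
first assertion.

Let $\pi$ be the $(n+1)$-fold convolution of the indicator of $[0,1]$. Let
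$E_+$ be the span of the functions $\pi^{(j)}y$ with $0\le j\le n$ and
$y\in\RR^m$. We have
\begin{align}
\label{5}
\int\pi^{(j)}(t)\,e^{-ft}\,\dd t=f^j\hat\pi(f),\qquad
\hat\pi(f)=\left[f^{-1}(\Id-e^{-f})\right]^{n+1},
\end{align}
and $\hat\pi(f)$ is invertible. Put $\zeta_j=(-1)^j\int\pi^{(j)}\dd X$. Let
$\zeta$ be the vector of the integrals $\int\varphi(-t)\cdot\dd X_t$, where
$\varphi$ runs over a basis of $E_+$. Then
\[
\Cov(\zeta_j,\zeta)=a(-f)^j\hat\pi(f)\Cov(Y_0,\zeta),
\]
and $\Cov(Y_0,\zeta)$ has rank $n$ by \eqref{5} and controllability. In
\eqref{3} the blocks $a(-f)^j$, $j<q$, form an invertible matrix, and
$a(-f)^q+\sum_j\vartheta_ja(-f)^{q-j}=0$. Hence $\vartheta$ solves the linear
system of full rank
\[
\Cov(\zeta_q,\zeta)+\sum_{j=1}^q\vartheta_j\Cov(\zeta_{q-j},\zeta)=0 .
\]
Take for $H$ its least squares solution. \qed

\section{Estimating equations and information}

A {\it test function} is a function $\varphi:\RR\to\RR^m$ with
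$\|e^{\gamma|\cdot|}\varphi\|<\infty$ for some $\gamma>0$. Its {\it trajectory}
is
\begin{align}
\label{6}
u(s)=\int_s^\infty e^{-f^\top(t-s)}a^\top\varphi(t)\,\dd t,\qquad
u'=f^\top u-a^\top\varphi .
\end{align}
The trajectory determines $\varphi$, and $\|\varphi\|^2$ is equivalent to
$\|u\|^2+\|u'\|^2=\|u-u'\|^2$. For given $\vartheta$ we view a functional of
$\varphi$ also as a functional of $u$.

Apart from exponential decay, trajectories are characterized by
$(fy)\cdot u=y\cdot u'$ for all $y\in\ker a$. So, by {\bf A}, the set $\UU$ of
trajectories does not depend on $\vartheta$.

We have
$X(\varphi):=\int\varphi\cdot\dd X=\int u\cdot\dd L+\sigma\int\varphi\cdot\dd W$.
Therefore, with $\Phi_p(\varphi)=\Ex_pe^{iX(\varphi)}$,
\begin{align}
\label{7}
\Psi_p(\varphi):=\ln\Phi_p(\varphi)+\frac{\sigma^2}2\|\varphi\|^2
=\int\psi(u(t))\,\dd t .
\end{align}
Let $\XX$ be the space of smooth functions $\chi:\RR^n\to\mathbb C$ with
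$\chi(0)=0$, without any restriction on growth. Put
$\Lambda_\chi(u)=\int\chi(u(t))\,\dd t$. We first describe these functionals by
linear equations.

Call a functional $\Psi$ {\it regular} if it is smooth on finite-dimensional
subspaces and continuous in each norm $\|e^{\gamma|\cdot|}\varphi\|$. By
\eqref{5} and observability, the map $\varphi\mapsto u(0)$ sends $E_+$ onto
$\RR^n$. Let $\varphi_{\vartheta,\xi}\in E_+$ be the preimage of $\xi$ of least
norm. It is linear in $\xi$ and smooth in $\vartheta$. For regular $\Psi$
define $\Omega_0,\Omega_1,\omega:\RR^n\to\mathbb C^m$ by
\begin{align}
\label{8}
\begin{split}
y\cdot\Omega_j(\xi)&=\frac{\dd}{\dd s}\,
\Psi\left(\varphi_{\vartheta,\xi}+s\,y\,(1+t)^j{\bf 1}_{[-1,0]}(t)\right)
\Big|_{s=0},\qquad y\in\RR^m,\\
\omega(\xi)&=\Omega_0(\xi)+(f^\top\xi\cdot\nabla)\,\Omega_1(\xi).
\end{split}
\end{align}
These formulas use $\Psi$ only on a finite-dimensional space $E$ which does not
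depend on $\vartheta$. Let $a_i$ be the rows of $a$. Our equations are
\begin{align}
\label{9}
\Psi(\varphi)-\int\varphi(t)\cdot\omega(u(t))\,\dd t&=0,\\
\label{10}
a_i\cdot\nabla\omega_j(\xi)-a_j\cdot\nabla\omega_i(\xi)&=0 .
\end{align}
Here $\xi\in\mathbb Q^n$, and $\varphi$ is a compactly supported step function
with rational values and rational jump times.

\begin{lemma}
\label{L1}
A regular functional satisfies \eqref{9}-\eqref{10} if and only if it equals
$\Lambda_\chi$ for some $\chi\in\XX$.
\end{lemma}

{\bf Proof.} Let $V$ be smooth and $\chi=f^\top\xi\cdot\nabla V$. Integrating
$\frac{\dd}{\dd t}V(u(t))$ over the line and using \eqref{6}, we get
\begin{align}
\label{11}
\Lambda_\chi(u)=\int\varphi(t)\cdot a\nabla V(u(t))\,\dd t .
\end{align}
Every $\chi\in\XX$ has this form, with
$V(\xi)=\int_{-\infty}^0\chi(e^{f^\top t}\xi)\,\dd t$.

Let $\Psi=\Lambda_\chi$. A change of $\varphi$ on $[-1,0]$ does not change $u$
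on $[0,\infty)$. So \eqref{11} gives
\[
\Omega_j(\xi)=\int_{-1}^0(1+t)^j\,a\nabla V(e^{f^\top t}\xi)\,\dd t .
\]
The operator $f^\top\xi\cdot\nabla$ acts on $a\nabla V(e^{f^\top t}\xi)$ as
$\partial/\partial t$. Integration by parts gives $\omega=a\nabla V$, and
\eqref{9}-\eqref{10} follow. Note that we used only two properties of
$\varphi_{\vartheta,\xi}$: it vanishes for $t<0$, and its trajectory has
$u(0)=\xi$.

Conversely, \eqref{9}-\eqref{10} extend by continuity to all $\varphi$ and
$\xi$. Let $P$ be a projection whose kernel is the range of $a^\top$. Write
$\xi=P\xi+a^\top y$ and put
\begin{align}
\label{12}
V(\xi)=\int_0^1y\cdot\omega(P\xi+s\,a^\top y)\,\dd s .
\end{align}
By \eqref{10} and the Poincar\'e lemma, $a\nabla V=\omega$. Now \eqref{9} and
\eqref{11} give $\Psi=\Lambda_\chi$. \qed

Next we measure the information carried by a perturbation of $\Psi_p$. Let
$Q(u)\ge0$ be the integral of a quadratic form in $(u,u')$, and let $\nu$ be a
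L\'evy measure with finite moments of orders $\ge2$. Let $Z(u)$, $u\in\UU$, be
the sum of a linear Gaussian field of variance $Q(u)$ and the integral of $u$
against an independent pure jump L\'evy process with measure $\nu$. Put
$e_u=e^{iZ(u)}/\Ex e^{iZ(u)}$. Then $\Ex\,e_u\bar e_v=e^{\kappa(u,v)}$, where
\[
\kappa(u,v)=Q(u,v)+\iint\left(e^{iu(t)\cdot z}-1\right)
\left(e^{-iv(t)\cdot z}-1\right)\nu(\dd z)\,\dd t .
\]
On the span of the $e_u$ take the long-run covariance
\begin{align}
\label{13}
\langle e_u,e_v\rangle=\int\Cov(e_u,e_v^t)\,\dd t
=\int\left(e^{\kappa(u,v^t)}-1\right)\dd t .
\end{align}
Let $\HH$ be the resulting complex Hilbert space. Constants are zero in $\HH$.
For a functional $\Lambda$ on $\UU$, let $\|\Lambda\|_{Q,\nu}\in[0,\infty]$ be
the least constant such that
\[
\Big|\sum c_j\Lambda(u_j)\Big|\le\|\Lambda\|_{Q,\nu}\,
\Big\|\sum c_je_{u_j}\Big\|_\HH
\]
for all finite sums. If it is finite, we identify $\Lambda$ with a linear
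functional on $\HH$.

The observations correspond to $Z(u)=X(\varphi)$ and
\begin{align}
\label{14}
Q(u)=\sigma^2\|\varphi\|^2+\int u\cdot Bu\,\dd t .
\end{align}
In this case we write $\|\Lambda\|_p$, and we have
\begin{align}
\label{15}
\kappa(u,v)=\sigma^2\int\varphi_u\cdot\varphi_v\,\dd t
+\int\left[\psi(u-v)-\psi(u)-\psi(-v)\right]\dd t,
\end{align}
where $\varphi_u,\varphi_v$ are the test functions of $u,v$.

\begin{lemma}
\label{L2}
{\rm(i)} The norm $\|\Lambda\|_{Q,\nu}$ does not increase when $Q$ or $\nu$
increases.

{\rm(ii)} The map $u\mapsto e_u\in\HH$ is regular. On a finite-dimensional
subspace, this map and each of its derivatives have norm at most
$\exp\{Q(u)/2+o(|u|^2)\}$ as $|u|\to\infty$.

{\rm(iii)} Let $\Lambda(u)=\int\alpha(u^{-t})\,\dd t$, the integral converging
absolutely. Suppose that centred variables $M_T$ satisfy
$\Ex M_Te_u=\int_0^T\alpha(u^{-t})\,\dd t$ for all $u$, and
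$\Ex|M_T|^2\le JT$. Then $\|\Lambda\|^2_{Q,\nu}\le J$.

{\rm(iv)} Let $L$ have exponent $\psi$ and characteristics $B,\nu$. For a
matrix function $\mu\in L^1\cap L^2(0,\infty)$ put
\[
\Lambda[\psi,\mu](u)=\iint_{s<t}\nabla\psi(u(s))\cdot\mu(t-s)\,(u-u')(t)
\,\dd s\,\dd t .
\]
If $Q(u)\ge c_0\|u-u'\|^2+\int u\cdot Bu\,\dd t$ with $c_0>0$, then
\[
\|\Lambda[\psi,\mu]\|^2_{Q,\nu}\le c_0^{-1}\,\Ex|L_1|^2
\left(\|\mu\|_{L^1}^2+\|\mu\|^2\right).
\]
\end{lemma}

{\bf Proof.} (i) This is the usual comparison of reproducing kernels
\cite{Ar50}. The kernel $\kappa$ increases by a positive definite kernel. By
Schur's product theorem, so does $e^\kappa$. The same holds for \eqref{13},
which is the limit of
$T^{-1}\int_0^T\!\int_0^T(e^{\kappa(u^s,v^t)}-1)\,\dd s\,\dd t$.

(ii) In the weighted norms, $\kappa$ is continuous, and
$|\kappa(u,v^t)|\le ce^{-\gamma|t|}$ on bounded sets. So the kernel \eqref{13}
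is continuous. On a finite-dimensional subspace, $\kappa(u,v^t)$ and each of
its derivatives are bounded by $c(1+|u|)(1+|v|)e^{-\gamma|t|}$. So the kernel
is smooth there, and hence so is $e_u$. The squared norm of a derivative of
$e_u$ is a mixed derivative of \eqref{13} at $v=u$. Since
$|\kappa(u,u^t)|\le\kappa(u,u)$, it is at most a polynomial in $|u|$ times
$e^{\kappa(u,u)}$. Finally, $\kappa(u,u)=Q(u)+o(|u|^2)$ by dominated
convergence.

(iii) Let $F=\sum c_je_{u_j}$. Then
\[
\frac1T\,\Ex M_T\int_0^TF^s\dd s\to\sum c_j\Lambda(u_j),\qquad
\frac1T\Var\int_0^TF^s\dd s\to\|F\|_\HH^2 .
\]
Apply the Cauchy-Schwarz inequality.

(iv) By (i) we may take
$Z(u)=\int u\cdot\dd L+\sqrt{c_0}\int(u-u')\cdot\dd\tilde W$, with an
independent Wiener process $\tilde W$. The weight $e_u$ is a product of two
independent factors. Under it, $\dd L_s$ has mean $-i\nabla\psi(u(s))\,\dd s$
and $\dd\tilde W_t$ has mean $i\sqrt{c_0}\,(u-u')(t)\,\dd t$. So (iii) applies
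with
\[
M_T=c_0^{-1/2}\int_0^T\Big(\int_{-\infty}^t\mu(t-s)^\top\dd L_s\Big)
\cdot\dd\tilde W_t ,
\]
and $\Ex|M_T|^2/T$ obeys the stated bound. \qed

Let $\dot\Psi_h$ be the derivative of $\Psi_p(\varphi)$ in $\vartheta$ in the
direction $h$, with $\varphi$ and $\psi$ fixed. Differentiating \eqref{6}, with
$\partial=\dd/\dd t$, we get
\[
\dot u=(f^\top-\partial)^{-1}
\left[\dot a^\top(aa^\top)^{-1}a\,(f^\top-\partial)-\dot f^\top\right]
(1-\partial)^{-1}(u-u').
\]
The operator applied to $u-u'$ is a strictly proper rational function of
$\partial$ with poles in the right half-plane. Hence
\begin{align}
\label{16}
\dot\Psi_h=\Lambda[\psi,\mu_{\vartheta,h}],
\end{align}
where $\mu_{\vartheta,h}\in L^1\cap L^2$ is linear in $h$ and continuous in
$\vartheta$. In particular $\|\dot\Psi_h\|_p<\infty$.

List the real and imaginary parts of the left sides of \eqref{9}-\eqref{10} as
$\LL_{j,\vartheta}\Psi$, $j\ge1$. Applying them to the random functional
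$\varphi\mapsto e_u-1$, we obtain centred real variables $g_j$. By \eqref{4},
the derivatives and integrals involved give the same result in $L^4$ and in
$\HH$. Define matrices $\Sigma=\Sigma(p)$ and $D=D(p)$ by
\[
\Sigma_{ij}=\langle g_i,g_j\rangle=\int\Ex\,g_ig_j^t\,\dd t,\qquad
(Dh)_j=\LL_{j,\vartheta}\dot\Psi_h=-(\partial_h\LL_{j,\vartheta})\Psi_p .
\]
The last equality follows by differentiating the identity
$\LL_{j,\vartheta}\Psi_{(\vartheta,\psi)}=0$. By \eqref{7}, \eqref{13} and
\eqref{15}, the entries of $D$ and $\Sigma$ are explicit integrals, continuous
in $p$. We define the information by
\begin{align}
\label{17}
h^\top\II(p)h=\sup_y\left(2\,y^\top Dh-y^\top\Sigma\,y\right),
\end{align}
where $y$ runs over finitely supported real sequences.

\begin{proposition}
\label{P2}
For $p\in\PP$, formula \eqref{17} defines a finite positive definite matrix,
and
\begin{align}
\label{18}
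h^\top\II(p)h=\min_{\chi\in\XX}\|\dot\Psi_h+\Lambda_\chi\|_p^2 .
\end{align}
There is a minimizer $\chi_h$ which is linear in $h$ and Hermitian, that is,
$\chi_h(-\xi)=\overline{\chi_h(\xi)}$.
\end{proposition}

{\bf Proof.} Let $\GG\subset\HH$ be the closed span of the $g_j$. Conjugation
sends $e_u$ to $e_{-u}$, and the list \eqref{9}-\eqref{10} is invariant under
the change of sign of $\varphi$ and $\xi$. So, by Lemmas \ref{L1} and
\ref{L2}(ii), a bounded functional vanishes on $\GG$ if and only if it has the
form $\Lambda_\chi$.

The functional $\dot\Psi_h$ is real on real elements. Thus \eqref{17} is the
squared norm of its restriction to $\GG$, which is a finite quadratic form in
$h$. This restriction does not change if we add a bounded $\Lambda_\chi$. The
composition of $\dot\Psi_h$ with the orthogonal projection on $\GG$ has the
norm of the restriction and agrees with $\dot\Psi_h$ on $\GG$. So it equals
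$\dot\Psi_h+\Lambda_{\chi_h}$ for some $\chi_h$, which proves \eqref{18}. We
may replace $\chi_h$ by its Hermitian part, do this for a basis, and extend
linearly.

Suppose that $h^\top\II(p)h=0$, so that $\dot\Psi_h+\Lambda_{\chi_h}=0$. The
matrix $S(p)$ is a smooth function of $(\vartheta,\Cov L_1)$. The second order
terms at $\varphi=0$ show that its derivative in the direction
$(h,-\nabla^2\chi_h(0))$ vanishes. Move $\vartheta$ to $\vartheta+th$, and add
to $L$ a Wiener process with covariance
$\varepsilon\,\Id-t\nabla^2\chi_h(0)$. At $t=0$ the derivative of $S$ along
this curve is $O(\varepsilon)$, while that of $H(S)$ is $h$. Since $H$ is
Lipschitz and $\varepsilon$ is arbitrary, $h=0$. \qed

\section{One-step estimator-process}

Put $N=\ln T$. Let $k$ be the largest integer not exceeding $N$ such that, in
the first $k$ equations, the step functions are supported in $[-N,N]$ and
$\|\varphi\|,|\xi|\le N^{1/4}$. Then $k\to\infty$. In this section
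$\LL_\vartheta$, $g$, $D$ and $\Sigma$ refer to these $k$ equations.

The variable $\eta_t(\varphi)=\exp\{iX(\varphi^{t-N})\}$ uses the observations
on $[t-2N,t]$. From the learning interval we compute
\begin{gather*}
\hat\Phi=\frac1{K-2N}\int_{2N}^K\eta_t\,\dd t,\qquad
\hat\Psi(\varphi)=\ln\hat\Phi(\varphi)+\frac{\sigma^2}2\|\varphi\|^2,\\
\hat D=-\partial_\vartheta\LL_\vartheta\hat\Psi\,\big|_{\vartheta=\bar\vartheta},
\end{gather*}
where the logarithm is continuous along rays from $0$. Further, put
\begin{gather*}
\hat g_t=\LL_{\bar\vartheta}\big(\eta_t/\hat\Phi-1\big),\qquad
\hat\Sigma=\frac{\Id}N+\frac1K\int_{2N}^K\!\int_{2N}^K
{\bf 1}_{\{|t-s|\le N^2\}}\,\hat g_s\hat g_t^\top\,\dd s\,\dd t,\\
\hat A=\big(\hat D^\top\hat\Sigma^{-1}\hat D\big)^{-1}
\hat D^\top\hat\Sigma^{-1},\qquad
\tilde\vartheta=\bar\vartheta+\hat A\,\LL_{\bar\vartheta}\hat\Psi .
\end{gather*}
The {\it One-step estimator-process} is
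\begin{align}
\label{19}
\vartheta^\star_t=\tilde\vartheta+\frac1{t-K}\int_K^t\hat A\,\hat g_s\,\dd s,
\qquad K<t\le T .
\end{align}
It satisfies the recurrent equation
\[
\dd\vartheta^\star_t=
\frac{\tilde\vartheta-\vartheta^\star_t+\hat A\,\hat g_t}{t-K}\,\dd t .
\]

\begin{theorem}
\label{T1}
Let {\bf A} and {\bf B} hold, let $\tau\in(0,1]$, and let $p_T\to p\in\PP$.
There are matrices $\mathbb V_T$ with
\begin{align}
\label{20}
\II(p_T)^{-1}\le\mathbb V_T\le\II(p)^{-1}+o(1)
\end{align}
such that, under $p_T$, the Prokhorov distance between the law of
$\sqrt{\tau T}\,(\vartheta^\star_{\tau T}-\vartheta_T)$ and
$\NN(0,\mathbb V_T)$ tends to zero. In particular, under any fixed $p\in\PP$,
\[
\sqrt{\tau T}\left(\vartheta^\star_{\tau T}-\vartheta\right)
\Longrightarrow\NN\left(0,\II(p)^{-1}\right).
\]
\end{theorem}

{\bf Proof.} The quantities $\Phi,\Psi,D,\Sigma$ are taken at $p_T$. Put
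\[
\Sigma_T=\Sigma+\frac{\Id}N,\quad \II_T=D^\top\Sigma_T^{-1}D,\quad
A=\II_T^{-1}D^\top\Sigma_T^{-1},\quad \mathbb V_T=A\Sigma A^\top .
\]
We first prove \eqref{20}. Fix $\varepsilon>0$. At the point $p$, let
$s_h\in\GG$ represent the restriction of $\dot\Psi_h$ to $\GG$. Choose finitely
supported sequences $y_h$, linear in $h$, with
$\|s_h-\sum_jy_{h,j}g_j\|_\HH^2\le\varepsilon|h|^2$. By continuity of the
entries of $D$ and $\Sigma$, uniformly in $|h|\le1$,
\[
h^\top\II_Th\ge2y_h^\top Dh-y_h^\top\Sigma_Ty_h
\ge h^\top\II(p)h-\varepsilon+o(1).
\]
Hence $\mathbb V_T\le A\Sigma_TA^\top=\II_T^{-1}\le\II(p)^{-1}+o(1)$. For the
other inequality, use \eqref{17} at $p_T$ with $y=A^\top x$ and
$h=\II(p_T)^{-1}x$. Since $AD=\Id$, it gives
$x^\top\mathbb V_Tx\ge x^\top\II(p_T)^{-1}x$.

Write $O_*(x)$ for a quantity which is $O_\Pb(xT^\varepsilon)$ for every
$\varepsilon>0$. Let $|\cdot|_T$ be the $C^5$ norm on the ball of radius
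$N^{1/3}$ in $E$, plus the supremum on the segments joining $0$ to the step
functions in use. The equations contain at most three derivatives of the
functional. So, for large $T$ and parameters near $\vartheta$, the operator
$\LL$ and its first two derivatives in the parameter have norms $T^{o(1)}$ with
respect to $|\cdot|_T$.

We have $|\Phi(\varphi)|\ge e^{-c\|\varphi\|^2}$. Therefore $|1/\Phi|_T$ and
$|\Psi|_T$ are at most $T^{o(1)}$. The variables $|\eta_t|_T$ have bounded
moments of every order.

Let $\bar\eta$ be the average of $\eta_t$ over $[K,\tau T]$. Apply \eqref{4} to
the derivatives of $\eta_t$ at each point, and then use Sobolev's inequality on
the ball and on the segments. This gives
\[
|\hat\Phi/\Phi-1|_T=O_*(K^{-1/2}),\qquad
|\bar\eta/\Phi-1|_T=O_*(T^{-1/2}).
\]
With Proposition \ref{P1} we obtain $\hat D-D=O_*(K^{-1/2})$.

Put $g(t)=\LL_{\vartheta_T}(\eta_t/\Phi-1)$. Then
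$|\hat g_t-g(t)|\le O_*(K^{-1/2})\,|\eta_t|_T$ simultaneously for all $t$. The
moments of $g(t)$ are $T^{o(1)}$. By \eqref{4}, the double integral in
$\hat\Sigma$, with $g$ in place of $\hat g$ and divided by $K$, estimates
$\Sigma$ with bias and variance $O(T^{o(1)}/K)$. Thus
$\hat\Sigma-\Sigma_T=O_*(K^{-1/2})$. Since $|\Sigma_T^{-1}|\le N$ and
$\II_T^{-1}$ is bounded, $\hat A-A=O_*(K^{-1/2})$.

In the following expression the terms linear in $\hat\Phi/\Phi-1$ cancel:
\[
\hat\Psi+\bar\eta/\hat\Phi-1=\Psi+(\bar\eta/\Phi-1)+O_*(K^{-1}).
\]
Apply $\LL_{\bar\vartheta}$ and expand it at $\vartheta_T$, where
$\LL_{\vartheta_T}\Psi=0$. The result is
$-D(\bar\vartheta-\vartheta_T)+\bar g+O_*(K^{-1})$, where $\bar g$ is the
average of $g(t)$ over $[K,\tau T]$. By \eqref{19},
\[
\vartheta^\star_{\tau T}-\vartheta_T
=(\Id-\hat AD)(\bar\vartheta-\vartheta_T)+\hat A\bar g+O_*(K^{-1})
=A\bar g+O_*(K^{-1}).
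\]
The remainder is $o_\Pb(T^{-1/2})$ because $\delta>1/2$.

Finally, split $[K,\tau T]$ into blocks of length $T^{1/5}$ separated by gaps
of length $N^2$. The gaps and the incomplete block contribute variance at most
$T^{4/5+o(1)}$ to $\int Ag(t)\,\dd t$. By exponential mixing, the
characteristic function of the sum over the blocks differs by $o(1)$ from that
for independent blocks. One block has covariance
$T^{1/5}(\mathbb V_T+o(1))$ and fourth moment at most $T^{4/5+o(1)}$. The
Lyapunov fraction is at most $T^{-2/5+o(1)}$, and the theorem follows. \qed

\section{Lower bound and asymptotic efficiency}

A {\it loss} is a symmetric function $\ell\ge0$ on $\RR^d$ with closed convex
sublevel sets. As in \cite{IH81} and \cite{Kut23}, efficiency is measured by
the maximal risk over a fixed small neighbourhood. Let $\PP_\varepsilon(p)$ be
the $\varepsilon$-neighbourhood of $p$ in $\PP$.

\begin{theorem}
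\label{T2}
Let {\bf A} and {\bf B} hold, let $p=(\vartheta,\psi)\in\PP$, and let
$\zeta\sim\NN(0,\II(p)^{-1})$. For all estimators $\check\vartheta_T$, every
loss $\ell$ and every $\varepsilon>0$,
\begin{align}
\label{21}
\liminf_{T\to\infty}\sup_{p'\in\PP_\varepsilon(p)}
\Ex_{p'}\,\ell\big(\sqrt T(\check\vartheta_T-\vartheta')\big)
\ge\Ex\,\ell(\zeta).
\end{align}
If $\ell$ is bounded and continuous, then
\begin{align}
\label{22}
\lim_{\varepsilon\to0}\limsup_{T\to\infty}\sup_{p'\in\PP_\varepsilon(p)}
\Ex_{p'}\,\ell\big(\sqrt T(\vartheta^\star_T-\vartheta')\big)
=\Ex\,\ell(\zeta).
\end{align}
Moreover, there are points $p_{T,h}=(\vartheta+h/\sqrt T,\psi_{T,h})\to p$,
$h\in\RR^d$, at which the laws $\Pb_{T,h}$ of the observations satisfy, under
$\Pb_{T,0}$,
\begin{align}
\label{23}
\begin{split}
\ln\frac{\dd\Pb_{T,h}}{\dd\Pb_{T,0}}
&=h^\top\Delta_T-\frac12h^\top\II(p)h+o_\Pb(1),\\
\Delta_T&=\II(p)\sqrt T(\vartheta^\star_T-\vartheta)
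\Longrightarrow\NN(0,\II(p)).
\end{split}
\end{align}
\end{theorem}

We need three lemmas. Let $Q$ be the form \eqref{14}. Put
\[
C(\xi)=\min\{Q(u):\ u(0)=\xi\},
\]
where $u$ runs over the trajectories of all $\varphi\in L^2$. This is a finite
positive definite quadratic form. The minimizer $U(t)\xi$ is unique and linear
in $\xi$. It is $Q$-orthogonal to the trajectories vanishing at $0$.

The problem splits into two problems on half-lines, and a tail of an optimal
trajectory is optimal. So $U$ is a continuous matrix semigroup on each
half-line. Being square integrable, it decays exponentially, and
$U\xi\in\UU$. For $t\le0$ write $U(t)=e^{f_*^\top t}$. The eigenvalues of $f_*$
have positive real parts. By \eqref{6}, the range of $f_*^\top-f^\top$ lies in
that of $a^\top$. Hence the pairs $(f_*,a)$ and $(f,a)$ have the same
trajectories.

The first lemma says that a direction with finite information can be chosen to
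grow essentially no faster than $e^{C(\xi)/2}$.

\begin{lemma}
\label{L3}
Let $\chi\in\XX$ be Hermitian and $\|\Lambda_\chi\|_p<\infty$. There is a
Hermitian $\tilde\chi\in\XX$ with $\Lambda_{\tilde\chi}=\Lambda_\chi$ on $\UU$,
such that $\tilde\chi$ and each of its derivatives are bounded by
$\exp\{C(\xi)/2+o(|\xi|^2)\}$ as $|\xi|\to\infty$.
\end{lemma}

{\bf Proof.} Put $V(\xi)=\int_{-\infty}^0\chi(e^{f_*^\top t}\xi)\,\dd t$. For
the pair $(f_*,a)$, the test function of $U\xi$ vanishes for $t<0$. So we may
use it in \eqref{8} in place of $\varphi_{\vartheta,\xi}$, with $f_*$ in place
of $f$. By the proof of Lemma \ref{L1}, this expresses $\omega=a\nabla V$
through derivatives of $\Lambda_\chi$ at $U\xi$ along a fixed
finite-dimensional subspace of $\UU$. Since $Q(U\xi)=C(\xi)$, Lemma
\ref{L2}(ii) gives the required bound for $\omega$ and its derivatives.

Define $\tilde V$ by \eqref{12}, choosing $P$ orthogonal with respect to $C$.
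On the segment from $P\xi$ to $\xi$, the form $C$ is at most $C(\xi)$. So
$\tilde V$ and its derivatives obey the same bound. Put
$\tilde\chi=f_*^\top\xi\cdot\nabla\tilde V$. We have
$a\nabla\tilde V=a\nabla V$, and \eqref{11} for the pair $(f_*,a)$ gives
$\Lambda_{\tilde\chi}=\Lambda_\chi$. The functions $V$, $\tilde V=V-V\circ P$
and $\tilde\chi$ are Hermitian. \qed

The second lemma says that slightly more noise absorbs this growth. We write
$\hat\rho(\xi)=\int e^{i\xi\cdot z}\rho(z)\,\dd z$.

\begin{lemma}
\label{L4}
Let $\beta>0$, let $\rho$ be a real Schwartz function with zero integral, and
put $\chi(\xi)=e^{(1+\beta)C(\xi)/2}\hat\rho(\xi)$. Then
\[
\|\Lambda_\chi\|^2_{(1+2\beta)Q,\;|\rho|\dd z}
\le(2+1/\beta)^{n/2}\,\|\rho\|_{L^1}.
\]
\end{lemma}

{\bf Proof.} Let $Z_0$ be a linear Gaussian field of variance $(1+2\beta)Q$.
Define $\zeta_t$ by $\xi\cdot\zeta_t=Z_0(U^t\xi)$, so that
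$\zeta_t\sim\NN(0,(1+2\beta)C)$. By orthogonality, $Z_0(u)-u(t)\cdot\zeta_t$ is
independent of $\zeta_t$.

Let $G$ be the density of $\NN(0,\beta C)$ with respect to the law of
$\zeta_t$. Then $\Ex G(\zeta_t)^2\le\sup G=(2+1/\beta)^{n/2}$, and
\[
\frac{\Ex\,G(\zeta_t)e^{iZ_0(u)}}{\Ex\,e^{iZ_0(u)}}
=\frac{e^{-\beta C(u(t))/2}}{e^{-(1+2\beta)C(u(t))/2}}
=e^{(1+\beta)C(u(t))/2}.
\]
Let $\tilde\Pi$ be the compensated jump measure. It has intensity
$|\rho(z)|\,\dd z\,\dd t$ and is independent of $Z_0$. Put
\[
M_T=\int_0^T\!\!\int G(\zeta_t)\,{\rm sgn}\rho(z)\,\tilde\Pi(\dd t,\dd z).
\]
Then $\Ex M_T^2=T\,\|\rho\|_{L^1}\Ex G(\zeta_0)^2$ and
\[
\Ex M_Te_u=\int_0^Te^{(1+\beta)C(u(t))/2}
\int\big(e^{iu(t)\cdot z}-1\big)\rho(z)\,\dd z\,\dd t
=\int_0^T\chi(u(t))\,\dd t .
\]
Apply Lemma \ref{L2}(iii). \qed

The third lemma constructs nearly least favourable families of true L\'evy
noises.

\begin{lemma}
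\label{L5}
For every $\varepsilon>0$ there are $\varepsilon'>0$ and points
$p(x)=(\vartheta+x,\psi_x)\in\PP_\varepsilon(p)$, $|x|<\varepsilon'$, with
$\psi_x$ affine in $x$, such that
\begin{align}
\label{24}
\|\partial_h\Psi_{p(x)}\|^2_{p(x)}\le h^\top\II(p)h+\varepsilon|h|^2 .
\end{align}
Here $\partial_h$ is the derivative in $x$ at fixed $\varphi$.
\end{lemma}

{\bf Proof.} We construct the family with $\sigma^2$ replaced by
$\lambda\sigma^2$, where $\lambda>1$ is close to $1$. At the end we divide $X$,
$Y$ and $L$ by $\sqrt\lambda$. This restores $\sigma$, changes the law of $L$
only slightly, and preserves $\vartheta$ and the norm in \eqref{24}.

Let $Q_x$ be the form \eqref{14} for the values $\lambda\sigma^2$,
$\vartheta+x$ and $B$. All these forms are defined on the same space $\UU$. The
form $\|\varphi\|^2$ is equivalent to $\|u-u'\|^2$, and its coefficients are
continuous in $\vartheta$. So there is $\beta>0$ such that
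\begin{align}
\label{25}
Q_x\ge(1+2\beta)Q\qquad\mbox{for all small }x .
\end{align}

Let $\chi_1,\dots,\chi_d$ be the minimizers in \eqref{18} for the basis
vectors. The functionals $\Lambda_{\chi_i}$ have finite norm, so we may assume
that the $\chi_i$ obey the bounds of Lemma \ref{L3}. Let $\Xi$ be a smooth,
real, even function with compact support, equal to $1$ near $0$. For $R>0$
define real Schwartz functions $w_i,\rho_i$ by
\[
\hat w_i(\xi)=\chi_i(\xi)\,\Xi(\xi/R),\qquad
\chi_i(\xi)-\hat w_i(\xi)=e^{(1+\beta)C(\xi)/2}\hat\rho_i(\xi).
\]
Both have zero integral. By Lemma \ref{L3}, $\rho_i\to0$ in the Schwartz space
as $R\to\infty$.

Add to $L$ an independent compound Poisson process with L\'evy density
\[
\sum_{i=1}^d\left(|\rho_i|+\varepsilon'|w_i|+x_iw_i\right)
\ \ge\ \sum_{i=1}^d|\rho_i|,\qquad|x|<\varepsilon' .
\]
Let $\psi_x$ be the exponent of the sum. If we choose first $R$ large and then
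$\varepsilon'$ small, any finite number of moments of the added process are as
small as we like.

By \eqref{16}, as functionals on $\UU$,
\begin{align*}
\partial_h\Psi_{p(x)}
&=\big(\dot\Psi_h+\Lambda_{\chi_h}\big)-\sum_ih_i\Lambda_{\chi_i-\hat w_i}\\
&\qquad+\Lambda[\psi,\mu_{\vartheta+x,h}-\mu_{\vartheta,h}]
+\Lambda[\psi_x-\psi,\mu_{\vartheta+x,h}] .
\end{align*}
We bound the four norms at $p(x)$ using \eqref{25} and Lemma \ref{L2}(i).
\begin{itemize}
\item The first is at most its value at $p$, which is
$(h^\top\II(p)h)^{1/2}$.
\item The second is at most $c_\beta\sum_i|h_i|\,\|\rho_i\|_{L^1}^{1/2}$, by
Lemma \ref{L4}.
\item The third is $o(1)|h|$ as $x\to0$, by Lemma \ref{L2}(iv).
\item The fourth is at most $c|h|$ times the root of the second moment of the
added process, again by Lemma \ref{L2}(iv).
\end{itemize}
The above choice of $R$ and $\varepsilon'$ makes the last three terms
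arbitrarily small. \qed

{\bf Proof of Theorem \ref{T2}.} Use Lemma \ref{L5} with
$\varepsilon=\varepsilon_T$ tending to $0$ so slowly that
$\varepsilon'_T\sqrt T\to\infty$. Put $p_{T,h}=p(h/\sqrt T)$, which is defined
for large $T$. By \eqref{18} and \eqref{24},
$\II(p_{T,h})\le\II(p)+\varepsilon_T\Id$. So \eqref{20} gives
$\mathbb V_T\to\II(p)^{-1}$ along these points.

Fix $h\ne0$. Put $J=h^\top\II(p)h$ and $\Delta=h^\top\Delta_T$. For
$s\in[0,1]$, write $\Ex_s$ and $\Var_s$ for the moments under $\Pb_{T,sh}$. By
Theorem \ref{T1},
\begin{align}
\label{26}
\Delta\Longrightarrow\NN(sJ,J)\qquad\mbox{under }\Pb_{T,sh}.
\end{align}

{\it Step 1: an information inequality for all statistics.} Let $F$ be a real
trigonometric polynomial in variables $X(\varphi)$ with $\varphi\in L^2[0,T]$.
Put $T'=T+\sqrt T$. Write $\int_0^{MT'}F^t\dd t$ as
$\int_0^{T'}\sum_{j=0}^{M-1}F^{t+jT'}\dd t$, apply Minkowski's inequality and
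let $M\to\infty$. With \eqref{4} we get
\[
\|F\|_\HH^2\le T'\sum_{j\in\mathbb Z}\Cov(F,F^{jT'})
\le T'\left(\Var F+ce^{-\gamma\sqrt T}\|F\|_{L^4}^2\right).
\]
By \eqref{7}, the derivative $\partial_h\Ex_{p(x)}F$ is the value of the
functional $\partial_h\Psi_{p(x)}$ at $F$. Bound it by \eqref{24} and integrate
in $s$ over $[t,t']\subset[0,1]$.

Trigonometric polynomials are dense in $L^4$ of any finite measure on the path
space. Apply this to the measure
$\Pb_{T,th}+\Pb_{T,t'h}+\int_t^{t'}\Pb_{T,sh}\,\dd s$. We obtain, for every
bounded statistic $F$,
\begin{align}
\label{27}
|\Ex_{t'}F-\Ex_tF|\le\int_t^{t'}
\left(J\Var_sF+o(1)\sup|F|^2\right)^{1/2}\dd s,
\end{align}
where $o(1)$ does not depend on $F$, $t$, $t'$. In particular, $\Pb_{T,sh}$ is
Lipschitz in $s$ in total variation, uniformly in $T$.

{\it Step 2: the statistic $\Delta$ nearly gives equality.} Fix $R>0$. Let
$|F|\le1$ and $F=0$ on $\{|\Delta|>R\}$. Let $\Delta_M$ be $\Delta$ truncated
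at $\pm M$, where $M>R$. Apply \eqref{27} to $G=\Delta_M+\alpha F$ with
$|\alpha|\le1$. Since $2\sqrt{Jv}\le J+v$, we get
\[
2(\Ex_{t'}G-\Ex_tG)\le\int_t^{t'}(J+\Var_sG)\,\dd s+o(1).
\]
Let $T\to\infty$ and then $M\to\infty$. By \eqref{26}, $\Ex_s\Delta_M\to sJ$
and $\Var_s\Delta_M\to J$. So the terms without $\alpha$ cancel, and
\[
\limsup_{T\to\infty}\ \sup_F\ 2\alpha\left(\Ex_{t'}F-\Ex_tF
-\int_t^{t'}\Ex_s\left[F(\Delta-sJ)\right]\dd s\right)\le\alpha^2 .
\]
Divide by $|\alpha|$ and let $\alpha\to0$ from both sides. Uniformly in these
$F$,
\begin{align}
\label{28}
\Ex_{t'}F-\Ex_tF=\int_t^{t'}\Ex_s\left[F(\Delta-sJ)\right]\dd s+o(1).
\end{align}

{\it Step 3: the likelihood ratio.} Put $F_s=Fe^{-s\Delta+s^2J/2}$. These
statistics are bounded, and $\partial F_s/\partial s=-(\Delta-sJ)F_s$. By
\eqref{28} and the Lipschitz property,
\begin{align*}
\Ex_{t'}F_{t'}-\Ex_tF_t
&=\int_t^{t'}\Big(\Ex_s[F_t(\Delta-sJ)]-\Ex_{t'}[F_s(\Delta-sJ)]\Big)\dd s
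+o(1)\\
&=O\big((t'-t)^2\big)+o(1).
\end{align*}
Sum over a partition of $[0,1]$, let $T\to\infty$, and refine the partition. We
get $\Ex_1F_1-\Ex_0F\to0$ uniformly in $F$. Thus the signed measure
$\Pb_{T,h}-e^{\Delta-J/2}\Pb_{T,0}$ tends to zero in total variation on
$\{|\Delta|\le R\}$. Since $R$ is arbitrary and $\Delta$ is tight, \eqref{23}
follows.

The H\'ajek-Le Cam theorem (\cite{VW96}, Theorem 3.11.5) states that, under
\eqref{23}, all estimators satisfy
\[
\sup_{\mathcal H}\ \liminf_{T\to\infty}\ \max_{h\in\mathcal H}\
\Ex_{T,h}\,\ell\big(\sqrt T(\check\vartheta_T-\vartheta)-h\big)
\ge\Ex\,\ell(\zeta),
\]
where $\mathcal H$ runs over the finite subsets of $\RR^d$. Since
$p_{T,h}\to p$, this gives \eqref{21}.

Along any sequence $p_T\to p$, every limit law in Theorem \ref{T1} is
$\NN(0,\mathbb V)$ with $\mathbb V\le\II(p)^{-1}$. By Anderson's lemma, its
risk is at most $\Ex\,\ell(\zeta)$. Together with \eqref{21}, this gives
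\eqref{22}. \qed

\section{Scalar system. Case $\vartheta=f$}

Let $n=m=1$, $a=1$, $f=\vartheta>0$, and $\Var L_1=b^2>0$. Put
$r=(\vartheta^2+b^2/\sigma^2)^{1/2}$. For Gaussian noise, the Fisher
information along a curve $r(\vartheta)$ is
\[
\frac1{2\vartheta}-\frac{2\dot r}{r+\vartheta}+\frac{\dot r^2}{2r}
\]
(see \cite{Kut19}, \cite{Kut23}). Its minimum over $\dot r$,
\[
\II_G=\frac{(r-\vartheta)^2}{2\vartheta(r+\vartheta)^2},
\]
is the information on $\vartheta$ in the Gaussian model with unknown $b$.

\begin{theorem}
\label{T3}
For every noise of variance $b^2$,
\[
\II_G\le\II(p)\le\frac{b^2}{8\vartheta^3\sigma^2}.
\]
Equality holds on the left if and only if $L$ is Gaussian. The right side is
the supremum of $\II(p)$ over these noises.
\end{theorem}

So, when $b$ is unknown, nothing is lost asymptotically by not knowing that the
noise is Gaussian. Every other noise gives $\vartheta^\star_T$ a strictly
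smaller limit variance. The ratio of the two bounds is
\[
\frac{(r+\vartheta)^3}{4\vartheta^2(r-\vartheta)}\ge\frac{27}4,
\]
and it tends to infinity for both weak and strong signals.

{\bf Proof.} The mean of $L$ does not enter $\kappa$, and it changes $\dot\Psi$
by a functional $\Lambda_\chi$. So we take $\Ex L_1=0$. We have
\[
\dot\Psi(u)=-\iint_{s<t}\psi'(u(s))\,e^{-\vartheta(t-s)}u(t)\,\dd s\,\dd t .
\]

{\it Upper bounds.} Take $\chi(\xi)=\xi\psi'(\xi)/(2\vartheta)$ in \eqref{18}.
By \eqref{6},
\[
\dot\Psi+\Lambda_\chi=\iint_{s<t}\psi'(u(s))\,\mu(t-s)\varphi(t)\,\dd s\,\dd t,
\qquad\mu(t)=\Big(\frac1{2\vartheta}-t\Big)e^{-\vartheta t}.
\]
Apply Lemma \ref{L2}(iii) with
$M_T=\sigma^{-1}\int_0^T\!\int_{-\infty}^t\mu(t-s)\,\dd L_s\,\dd W_t$. It gives
$\II(p)\le b^2\sigma^{-2}\|\mu\|^2=b^2/(8\vartheta^3\sigma^2)$.

In $L^2(0,\infty)$, the projection of $e^{-\vartheta t}$ on the orthogonal
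complement of $e^{-rt}$ is
\[
\mu_0(t)=e^{-\vartheta t}-\frac{2r}{r+\vartheta}\,e^{-rt},\qquad
\|\mu_0\|^2=\II_G .
\]
If $L$ is Gaussian, then $Q(u)=\sigma^2\|y\|^2$ with $y=ru-u'$. So we may take
$Z(u)=\sigma\int y\,\dd\tilde W$. By Plancherel's formula,
\[
\sigma^2\iint_{s<t}y(s)\mu_0(t-s)y(t)\,\dd s\,\dd t
=\dot\Psi(u)+{\rm const}\int u^2\,\dd t .
\]
Lemma \ref{L2}(iii) with
$M_T=-\int_0^T\!\int_{-\infty}^t\mu_0(t-s)\,\dd\tilde W_s\,\dd\tilde W_t$ gives
$\II(p)\le\II_G$.

{\it Lower bound.} From now on, $u,u_1\in C_c^\infty(-\infty,0)$ and
$v,v_1\in C_c^\infty(0,\infty)$. Put
\[
P_{u,v}=(e_u-1)(e_v-1)=e_{u+v}-e_u-e_v+1 .
\]
Every bounded $\Lambda_\chi$ vanishes at $P_{u,v}$, so $P_{u,v}\in\GG$. Also
\begin{align}
\label{29}
\dot\Psi(P_{u,v})=-\iint\psi'(u(s))\,e^{-\vartheta(t-s)}v(t)\,\dd s\,\dd t .
\end{align}
For each $t$, one of $\kappa(u,v_1^t)$ and $\kappa(v,u_1^t)$ is zero. Using
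this and expanding the products in \eqref{13}, we get
\begin{align}
\label{30}
\langle P_{u,v},P_{u_1,v_1}\rangle
=\int\big(e^{\kappa(u,u_1^t)}-1\big)\big(e^{\kappa(v,v_1^t)}-1\big)
e^{\kappa(u,v_1^t)+\kappa(v,u_1^t)}\,\dd t .
\end{align}
By Lemma \ref{L2}(ii), the limits
\[
[u,v]=\lim_{\alpha\to0}\alpha^{-2}P_{\alpha u,\alpha v},\qquad
[u,v]^\circ=\lim_{\alpha\to0}\alpha^{-1}P_{\alpha u,v}
\]
exist in $\GG$. Put $\mu_{u,v}(t)=\sigma^2\int u(s)(r^2v-v'')(s+t)\,\dd s$.
Pass to the limit in \eqref{29} and \eqref{30}, using \eqref{15}. We obtain
\begin{gather}
\label{31}
\dot\Psi([u,v])=\dot\Psi([u,v]^\circ)=\int\mu_{u,v}\,e^{-\vartheta t}\,\dd t,\\
\big\langle[u,v],[u_1,v_1]\big\rangle=\int\mu_{u,v}\,\mu_{u_1,v_1}\,\dd t,
\nonumber\\
\label{32}
\big\langle[u,v]-[u,v]^\circ,[u_1,v_1]\big\rangle
=\iint u(s)\,\mu_{u_1,v_1}(t-s)\big(b^2v+\psi'(v)\big)(t)\,\dd s\,\dd t .
\end{gather}
Letting $u$ approach the unit mass at $0$, we see that the functions
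$\mu_{u,v}$ approximate every $\sigma^2(r^2v-v'')$. These are dense in the
orthogonal complement of $e^{-rt}$, because $e^{-rt}$ spans the square
integrable solutions of $y''=r^2y$ on $(0,\infty)$.

Choose $\mu_{u_j,v_j}\to\mu_0$. Then $[u_j,v_j]$ converges to some $s_0\in\GG$
with $\dot\Psi(s_0)=\|s_0\|_\HH^2=\II_G$. Hence $\II(p)\ge\II_G$.

{\it The case of equality.} If $\II(p)=\II_G$, then $s_0$ represents
$\dot\Psi$ on $\GG$. By \eqref{31}, the right side of \eqref{32}, with $\mu_0$
in place of $\mu_{u_1,v_1}$, then vanishes for all $u,v$. Let $u$ approach the
unit mass at $0$. Let $v$ approach $\xi$ times the indicator of an interval on
which $\mu_0$ has nonzero integral. We get $\psi'(\xi)=-b^2\xi$ for every
$\xi$, so $L$ is Gaussian.

{\it Sharpness of the upper bound.} Take
$\psi(\xi)=b^2z^{-2}(e^{iz\xi}-1-iz\xi)$, which corresponds to rare jumps of
size $z\to\infty$. Put
\[
F=P_{u/z,\,v/\sqrt z}+P_{-u/z,\,v/\sqrt z},\qquad y=2(\cos u-1),\qquad
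\varphi=\vartheta v-v' .
\]
Apply \eqref{29} and \eqref{30}. In the sum over the signs of $u$, the Gaussian
part of $\kappa(\pm u/z,\pm u^t/z)$ cancels in the leading order. We find
\begin{align*}
z^{3/2}|\dot\Psi(F)|&=b^2\,\Big|\iint y(s)\,e^{-\vartheta(t-s)}v(t)
\,\dd s\,\dd t\Big|,\\
z^3\|F\|_\HH^2&\longrightarrow b^2\sigma^2\int
\Big(\int y\,y^t\,\dd s\Big)\Big(\int\varphi\,\varphi^t\,\dd s\Big)\dd t .
\end{align*}
We have $\II(p)\ge|\dot\Psi(F)|^2/\|F\|_\HH^2$. The function $y$ has constant
sign, so shrinking the support of $u$ to $0$ gives
\[
\liminf_{z\to\infty}\II(p)\ge
\frac{b^2\left(\int e^{-\vartheta t}v\,\dd t\right)^2}
{\sigma^2\|\vartheta v-v'\|^2}.
\]
As $v\to te^{-\vartheta t}$ in $H^1(0,\infty)$, the right side tends to
$b^2/(8\vartheta^3\sigma^2)$. \qed

\section{Discussion}

\begin{enumerate}
\item The bound of Theorem \ref{T2} refers to fixed neighbourhoods which shrink
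after $T\to\infty$. The laws $\psi_{T,0}$ approach $\psi$ slowly, and we do not
claim that they are contiguous to it. The formulation suits this problem: a
Gaussian or Poisson noise lies on the boundary of the model, since new jumps
can be added to it but not removed. By \eqref{22}, the estimator attains the
bound over the same neighbourhoods.

\item The results are asymptotic. The number of equations in \eqref{19} grows
very slowly, and its choice for a moderate $T$ is a separate question. We
proved the upper bound for bounded losses only.

\item The law of $L$ is unrestricted in $\RR^n$. If its components are known to
be independent, or if it is known to live in a subspace, the estimator remains
valid, but a better one may exist.

\item Two problems remain open. One is the case of heavy-tailed noise, where
the upper bound of Theorem \ref{T3} suggests rates faster than $\sqrt T$. The
other is the best rate at which the nonlinear filter
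$\Ex(aY_t\,|\,X_s,\,s\le t)$ can be approximated when $\psi$ is unknown.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Ar50} Aronszajn, N. (1950) Theory of reproducing kernels. {\it Trans.
Amer. Math. Soc.} 68, 337--404.

\bibitem{BR87} Bickel, P.J. and Ritov, Y. (1987) Efficient estimation in the
errors in variables model. {\it Ann. Statist.} 15, 513--540.

\bibitem{CF14} Carrasco, M. and Florens, J.-P. (2014) On the asymptotic
efficiency of GMM. {\it Econometric Theory} 30, 372--406.

\bibitem{Cha87} Chamberlain, G. (1987) Asymptotic efficiency in estimation with
conditional moment restrictions. {\it J. Econometrics} 34, 305--334.

\bibitem{Ch26} Cheng, Y. (2026) Filter stability and local asymptotic normality
for hidden switching diffusions. arXiv:2612.21780.

\bibitem{DST14} Dedecker, J., Samson, A. and Taupin, M.-L. (2014) Estimation in
autoregressive model with measurement error. {\it ESAIM Probab. Stat.} 18,
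277--307.

\bibitem{EN24} Ekren, I. and Nadtochiy, S. (2024) Consistency of MLE in
partially observed diffusion models on a torus. arXiv:2412.03380.

\bibitem{FM81} Feuerverger, A. and McDunnough, P. (1981) On the efficiency of
empirical characteristic function procedures. {\it J. Roy. Statist. Soc. B} 43,
20--27.

\bibitem{GG26} Gaudlitz, S. and G\"okalp, H.M. (2026) Parameter estimation in a
fully coupled partially observed Ornstein-Uhlenbeck process. arXiv:2606.30443.

\bibitem{GLM18} Gloter, A., Loukianova, D. and Mai, H. (2018) Jump filtering
and efficient drift estimation for L\'evy-driven SDEs. {\it Ann. Statist.} 46,
1445--1480.

\bibitem{Ha82} Hansen, L.P. (1982) Large sample properties of generalized
method of moments estimators. {\it Econometrica} 50, 1029--1054.

\bibitem{IH81} Ibragimov, I.A. and Has'minskii, R.Z. (1981) {\it Statistical
Estimation: Asymptotic Theory.} Springer, New York.

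\bibitem{Kr87} Kreiss, J.-P. (1987) On adaptive estimation in stationary ARMA
processes. {\it Ann. Statist.} 15, 112--133.

\bibitem{Kut17} Kutoyants, Yu.A. (2017) On the multi-step MLE-process for
ergodic diffusion. {\it Stochastic Process. Appl.} 127, 2243--2261.

\bibitem{Kut19} Kutoyants, Yu.A. (2019) On parameter estimation of hidden
ergodic Ornstein-Uhlenbeck process. arXiv:1902.08500.

\bibitem{Kut23} Kutoyants, Yu.A. (2023) Hidden ergodic Ornstein-Uhlenbeck
process and adaptive filter. arXiv:2304.08857.

\bibitem{Lu67} Luenberger, D.G. (1967) Canonical forms for linear multivariable
systems. {\it IEEE Trans. Automat. Control} 12, 290--293.

\bibitem{Mai14} Mai, H. (2014) Efficient maximum likelihood estimation for
L\'evy-driven Ornstein-Uhlenbeck processes. {\it Bernoulli} 20, 919--957.

\bibitem{MR24} Moss, D. and Rousseau, J. (2024) Efficient Bayesian estimation
and use of cut posterior in semiparametric hidden Markov models. {\it Electron.
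J. Stat.} 18.

\bibitem{SS12} Schlemm, E. and Stelzer, R. (2012) Quasi maximum likelihood
estimation for strongly mixing state space models and multivariate
L\'evy-driven CARMA processes. {\it Electron. J. Stat.} 6, 2185--2234.

\bibitem{VW96} van der Vaart, A.W. and Wellner, J.A. (1996) {\it Weak
Convergence and Empirical Processes.} Springer, New York.

\end{thebibliography}
\end{document}
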